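\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mP}{\mathbb{P}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\vep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Optimal compression of the energy landscape\\ for Gaussian Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many spins of an Ising Hamiltonian can be discarded if the energy of every configuration must be kept up to a small fraction of the total energy margin. Suppose that the couplings and fields are independent centered Gaussian variables, with arbitrary variances, on an arbitrary graph with $N$ vertices. We prove that, as $m/N\to0$, with probability tending to one there are $m$ spins which can move the energy by at most $(K+o(1))\sqrt{m/N}$ times the total margin. Here $K=\sqrt{2/\pi}/P_*\approx1.045$, and $P_*$ is the ground state constant of the Sherrington--Kirkpatrick model. For that model we prove a matching lower bound, valid for all choices of the $m$ spins. This gives an asymptotically sharp answer to a question of Fukushima-Kimura, Sakai, Toyokawa and Ueda, who treated the one-dimensional torus. We also find the leading term of the least energy variation on regular graphs of fixed degree with standard Gaussian couplings and no fields. On a long one-dimensional torus with small relative error $\vep$, it raises their fraction $\vep^2/\pi^2$ of discarded spins to the optimal $(9/(2\pi^2))^{1/3}\vep^{2/3}$.
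\end{abstract}

\section{Introduction}\label{sec:intro}

Many combinatorial optimization problems can be encoded as the minimization of an Ising Hamiltonian
\[
H(\sigma)=-\sum_{\{x,y\}\in E}J_{xy}\sigma_x\sigma_y-\sum_{x\in V}h_x\sigma_x,\qquad \sigma\in\{-1,1\}^V,
\]
on a graph $G=(V,E)$ with $N$ vertices (see \cite{L14}). A device that performs the minimization holds a limited number of spins, so one would like to leave out those that matter little.

Fukushima-Kimura, Sakai, Toyokawa and Ueda \cite{FSTU21} formulated this as a stability problem for the whole energy landscape. A set of vertices may be discarded if no change of its spins, starting from any configuration, moves the energy by more than a fraction $\vep$ of the total margin $R_H=\max H-\min H$. They asked for such a set with at least $CN^\alpha$ vertices, $\alpha<1$, when the coefficients are i.i.d.\ standard Gaussian. They found one for the one-dimensional torus without fields, by discarding the vertices whose couplings all lie below a threshold. The expected size of their set is at most $\vep^2N/\pi^2$. External fields, higher-dimensional tori and other graphs were left for further work. This leads to three questions:
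\begin{enumerate}[label=(\arabic*)]
\item With Gaussian coefficients, how many spins can be discarded on every graph, and which graph is the hardest to compress?\label{q1}
\item How far from optimal is the construction of \cite{FSTU21} on the torus?\label{q2}
\item What remains true for arbitrary coefficients, or for interactions among three spins?\label{q3}
\end{enumerate}

Our main result answers question \ref{q1} for small $\vep$, including the constant. Let $P_*\approx0.7632$ be the ground state constant of the Sherrington--Kirkpatrick (SK) model. For independent centered Gaussian coefficients on any graph, with high probability as $N\to\infty$, one can discard a fraction
\begin{equation}\label{eq:headline}
\Big(\frac{\pi}{2}P_*^2+o(1)\Big)\vep^2\approx0.915\,\vep^2\qquad(\vep\to0)
\end{equation}
of the spins. In the SK model one cannot discard more, even if the set is chosen after seeing the couplings. The proof does not require the ground state energy of the given graph to be known.

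For question \ref{q2}, we consider standard Gaussian couplings without fields on a large regular graph of fixed degree $d\ge2$. The optimal fraction then has order $\vep^{d/(d+1)}$, and for the one-dimensional torus we obtain the constant as well. For question \ref{q3}, the order $\vep^2$ persists for arbitrary pair interactions, but the constant in \eqref{eq:headline} does not. With three-spin interactions, it may be impossible to discard even one spin.

Let us describe the closest earlier work besides \cite{FSTU21}. In the proof of \cite[Theorem 1.5]{RV07}, Rudelson and Vershynin bound the $\ell^\infty\to\ell^1$ norm of a random set of columns of a matrix. Together with Khintchine's inequality, their estimate can be used to obtain a fraction of order $\vep^2$. The new content of \eqref{eq:headline} is therefore the exact constant and the extremality of the SK model. Issa \cite{I24} and Bates and Sohn \cite{BS25} bounded the free energy of symmetric or balanced models with finitely many species from below by that of a single-species model; for more recent work on multi-species models, see \cite{BM26}. Our Proposition \ref{prop:margin} uses a Gaussian comparison of the same kind. To reach arbitrary graphs, we use the weak regularity argument of Frieze and Kannan \cite{FK99} with the truncated quadratic function of Scott \cite{S11}. As Scott points out, such a partition may give no information about any edge of a sparse graph. Our main observation is that the edges it fails to describe cost almost nothing when all the discarded vertices are taken from a single class.

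Section \ref{sec:settings} states the questions precisely and lists the known results that we use. Question \ref{q1} is answered in Section \ref{sec:gauss}, and questions \ref{q2} and \ref{q3} in Section \ref{sec:other}.

\section{Setting and the main questions}\label{sec:settings}

Let $G=(V,E)$ be a finite simple graph with $|V|=N$, and let $H$ be as above. We view $J$ as a symmetric matrix that vanishes on the diagonal and on non-edges. The \emph{energy variation} of a set $S\subset V$ is
\[
\Delta_H(S):=\max\big\{|H(\sigma)-H(\tau)|:\ \sigma_x=\tau_x\text{ for all }x\notin S\big\}.
\]
It is nondecreasing in $S$, and $\Delta_H(V)=R_H$. In the notation of \cite{FSTU21}, $S=V\setminus V_0$. The number of spins that can be discarded with relative error $\vep$ is
\[
m_H(\vep):=\max\{|S|:\ \Delta_H(S)\le\vep R_H\}.
\]

By a \emph{Gaussian model} we mean that the couplings and fields are independent centered Gaussian variables, with arbitrary variances $a_{xy}=\Var J_{xy}\ge0$ and $b_x=\Var h_x\ge0$. The \emph{SK model} has standard Gaussian couplings on the complete graph, and we allow its fields to be either all zero or all standard Gaussian. Our questions now read as follows.
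\begin{enumerate}[label=(\arabic*')]
\item Find the least $K$ such that, as $m/N\to0$, every Gaussian model has with high probability a set $S$ of $m$ vertices with $\Delta_H(S)\le(K+o(1))\sqrt{m/N}\,R_H$.\label{q1p}
\item Find the behavior of $m_H(\vep)/N$, as $N\to\infty$ and then $\vep\to0$, on regular graphs of fixed degree with standard Gaussian couplings and no fields.\label{q2p}
\item Decide whether a bound $\min_{|S|=m}\Delta_H(S)\le C\sqrt{m/N}\,R_H$ holds for all pair Hamiltonians, and for all Hamiltonians of degree three.\label{q3p}
\end{enumerate}

For a Gaussian model and $X,Y\subset V$, we write $X^c=V\setminus X$ and
\[
a(X,Y):=\sum_{x\in X}\sum_{y\in Y}a_{xy},\qquad d_x:=b_x+\sum_ya_{xy},\qquad\vol(X):=\sum_{x\in X}d_x,
\]
omitting the braces around singletons. If $\sigma$ and $\tau$ differ exactly on $X$, then
\begin{equation}\label{eq:increment}
4a(X,X^c)\le\Var\big(H(\sigma)-H(\tau)\big)=4a(X,X^c)+4\sum_{x\in X}b_x\le4\vol(X).
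\end{equation}

We will use four known results.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Gaussian concentration} \cite[Chapters 2 and 5]{BLM13}. If $f$ is an $A$-Lipschitz function of a standard Gaussian vector, then for $t>0$ each of the events $f-\mE f\ge t$ and $f-\mE f\le-t$ has probability at most $e^{-t^2/(2A^2)}$. For $n$ such functions, $\mE\max_i(f_i-\mE f_i)\le A\sqrt{2\log n}$. This applies to any maximum of affine functions of the vector whose variances are at most $A^2$.
\item\label{F2} \emph{The Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{AT07}. If two finite centered Gaussian families satisfy $\Var(Y_i-Y_j)\le\Var(Z_i-Z_j)$ for all $i,j$, then $\mE\max_iY_i\le\mE\max_iZ_i$.
\item\label{F3} \emph{The SK ground state energy} \cite{GT02}. For i.i.d.\ standard Gaussian variables $g_{xy}$, let
\[
M_n:=\mE\max_{\sigma\in\{-1,1\}^n}\sum_{x<y}g_{xy}\sigma_x\sigma_y\ge0.
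\]
Then $M_n/n^{3/2}$ converges to a constant $P_*\in(0,1)$.
\item\label{F4} \emph{Khintchine's inequality with the best constant} \cite{S76}. For independent uniform signs $\epsilon_i$ and real $c_i$, we have $\mE|\sum_i\epsilon_ic_i|\ge(\frac12\sum_ic_i^2)^{1/2}$.
\end{enumerate}
The constant $P_*$ is given by the Parisi formula \cite{T06,AC17}, and the value $0.7632$ is a numerical evaluation \cite{CR02}. Our proofs need only \ref{F3}. From now on,
\[
K:=\frac{\sqrt{2/\pi}}{P_*}\approx1.045.
\]

\section{Compression of a Gaussian model on an arbitrary graph}\label{sec:gauss}

In this section we show that $K$ is the answer to question \ref{q1p}. By Lemma \ref{lem:basic} below, a uniformly chosen set of small density $s$ has mean energy variation at most about $2\sqrt{2s/\pi}\sum_x\sqrt{d_x}$ when the degrees are comparable. This would suffice if $R_H$ were always at least about $2P_*\sum_x\sqrt{d_x}$. That is false already on the one-dimensional torus, where $R_H\approx1.60N$ and $2P_*\sqrt2N\approx2.16N$. We will instead replace $\sum_x\sqrt{d_x}$ by a quantity $\Lambda$ for which both estimates hold, provided that the set is chosen appropriately.

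\subsection{Energy variation of a set of spins}

We begin with a formula that holds for any coefficients. For $u\in\{-1,0,1\}^V$, let
\[
F(u):=\sum_xh_xu_x+\sum_{y:\,u_y=0}|(Ju)_y|.
\]

\begin{lemma}\label{lem:formula}
For all $S,X\subset V$, we have
\[
\Delta_H(S)=2\max_{\supp u\subset S}F(u)\qquad\text{and}\qquad R_H\ge2\sum_{y\notin X}\Big|h_y+\sum_{x\in X}J_{xy}\Big|.
\]
\end{lemma}

\begin{proof}
Two configurations agree outside $S$ if and only if they have the form $v-u$ and $v+u$, where $u,v\in\{-1,0,1\}^V$ have complementary supports and $\supp u\subset S$. For such a pair,
\begin{equation}\label{eq:difference}
H(v-u)-H(v+u)=2\sum_xh_xu_x+2\sum_{x,y}J_{xy}u_xv_y.
\end{equation}
Maximizing over the signs of $v$ gives the first claim. For the second, take $v=\one_X$ and maximize over the signs of $u$.
\end{proof}

\begin{lemma}\label{lem:basic}
In a Gaussian model, every fixed set $S\subset V$ satisfies
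\begin{equation}\label{eq:upper}
\mE\Delta_H(S)\le2\sqrt{\frac2\pi}\sum_{y\in V}\sqrt{a(S,y)}+3\sqrt{|S|\vol(S)}.
\end{equation}
Moreover,
\begin{equation}\label{eq:crude}
\mE R_H\ge\frac13\sum_{y\in V}\sqrt{d_y}.
\end{equation}
\end{lemma}

\begin{proof}
There are $3^{|S|}$ vectors $u$ supported in $S$, and each of them has $\mE F(u)\le\sqrt{2/\pi}\sum_y\sqrt{a(S,y)}$. By \eqref{eq:increment} and \eqref{eq:difference}, $F(u)$ is a maximum of linear forms with variances at most $\vol(S)$. Since $2\sqrt{2\log3}<3$, inequality \eqref{eq:upper} follows from \ref{F1}.

Next, we have $\sqrt z\ge z/\sqrt{d_y}$ whenever $0\le z\le d_y$ and $d_y>0$. Lemma \ref{lem:formula} therefore gives, for every $X$,
\[
\mE R_H\ge2\sqrt{\frac2\pi}\sum_{y\notin X}\sqrt{b_y+a(X,y)}\ge2\sqrt{\frac2\pi}\sum_{y\notin X,\ d_y>0}\frac{b_y+a(X,y)}{\sqrt{d_y}}.
\]
The average of the right-hand side over all subsets $X$ is at least $\frac12\sqrt{2/\pi}\sum_y\sqrt{d_y}$, which proves \eqref{eq:crude}.
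\end{proof}

\subsection{A partition that controls the margin and the variation}\label{sec:partition}

Throughout this subsection, we fix $D>0$, $\eta\in(0,1)$ and a Gaussian model with $\vol(V)\le2ND$. We put $L:=D/(\eta N)$. For a partition of $V$ into nonempty classes $V_1,\dots,V_k$, let
\[
n_i:=|V_i|,\qquad\rho_{ij}:=\frac{a(V_i,V_j)}{n_in_j},\qquad w_{ij}:=\min\{\rho_{ij},L\}.
\]
Sums over $i,j$ or over $x,y$ run over all ordered pairs, including the diagonal. The next lemma is a one-sided variant of the regularity lemmas in \cite{FK99,S11}.

\begin{lemma}\label{lem:regularity}
There is a partition with $k\le2^{4/\eta^3}$ classes such that, for every $X\subset V$,
\begin{equation}\label{eq:regular}
a(X,X^c)\ge\sum_{i,j}w_{ij}\,|V_i\cap X|\,|V_j\setminus X|-\eta ND.
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi(t)=t^2$ for $0\le t\le L$, and $\phi(t)=2Lt-L^2$ for $t>L$. This function is convex and differentiable, and $0\le\phi(t)\le2Lt$. For $t,z\ge0$,
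\begin{equation}\label{eq:tangent}
\phi(t)-\phi(z)-\phi'(z)(t-z)\ge\big(\min\{z,L\}-t\big)_+^2.
\end{equation}
Indeed, the left-hand side is nonnegative, and the tangent at $z$ is the tangent at $\min\{z,L\}$, so equality holds when $t<\min\{z,L\}$.

For a partition $\mathcal P$, let $a^{\mathcal P}_{xy}=\rho_{ij}$ for $x\in V_i$ and $y\in V_j$, and let $\mathcal E(\mathcal P)=\sum_{x,y}\phi(a^{\mathcal P}_{xy})$. Then
\[
0\le\mathcal E(\mathcal P)\le2L\,a(V,V)\le4D^2/\eta.
\]
Suppose that \eqref{eq:regular} fails for $\mathcal P$ and some $X$. Let $\mathcal Q$ be the common refinement of $\mathcal P$ and $\{X,X^c\}$. The sum of $a^{\mathcal Q}$ over $X\times X^c$ equals $a(X,X^c)$, and hence
\[
\sum_{x,y}\big(\min\{a^{\mathcal P}_{xy},L\}-a^{\mathcal Q}_{xy}\big)_+>\eta ND.
\]
Sum \eqref{eq:tangent} over all $N^2$ pairs, with $z=a^{\mathcal P}_{xy}$ and $t=a^{\mathcal Q}_{xy}$. The linear terms cancel on each block $V_i\times V_j$, so the Cauchy--Schwarz inequality gives $\mathcal E(\mathcal Q)-\mathcal E(\mathcal P)>\eta^2D^2$. Starting from the trivial partition, we thus reach \eqref{eq:regular} after at most $4/\eta^3$ refinements. Each refinement at most doubles the number of classes.
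\end{proof}

Fix such a partition, and define
\[
q_i:=\sum_jw_{ij}n_j\le\frac D\eta,\qquad\Lambda:=\sum_in_i\sqrt{q_i}.
\]
We first bound the total margin from below by comparing $H$ with independent SK models, one on each class.

\begin{proposition}\label{prop:margin}
We have
\[
\mE R_H\ge2\sum_i\sqrt{\frac{q_i}{n_i}}\,M_{n_i}-4N\sqrt{\eta D}.
\]
\end{proposition}

\begin{proof}
With i.i.d.\ standard Gaussian variables $g_{xy}$ indexed by two-element sets, let
\[
Y(\sigma):=\sum_i\sqrt{\frac{q_i}{n_i}}\sum_{\{x,y\}\subset V_i}g_{xy}\sigma_x\sigma_y,\qquad\text{so that}\qquad\mE\max Y=\sum_i\sqrt{\frac{q_i}{n_i}}\,M_{n_i}.
\]
Suppose that $\sigma$ and $\tau$ differ exactly on $X$, and put $t_i=|V_i\cap X|/n_i$. Then $\Var(Y(\sigma)-Y(\tau))=4\sum_in_iq_it_i(1-t_i)$. Since $w$ is symmetric,
\[
\sum_{i,j}w_{ij}n_in_j\,t_i(1-t_j)-\sum_in_iq_i\,t_i(1-t_i)=\frac12\sum_{i,j}w_{ij}n_in_j(t_i-t_j)^2\ge0.
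\]
Together with \eqref{eq:increment} and \eqref{eq:regular}, this yields
\[
\Var\big(Y(\sigma)-Y(\tau)\big)\le\Var\big(H(\sigma)-H(\tau)\big)+4\eta ND.
\]
Let $\xi_\sigma$, $\sigma\in\{-1,1\}^V$, be i.i.d.\ centered Gaussian variables of variance $2\eta ND$, independent of $H$. By \ref{F2} and \ref{F1},
\[
\mE\max Y\le\mE\max_\sigma\big(H(\sigma)+\xi_\sigma\big)\le\mE\max H+\sqrt{2\eta ND}\sqrt{2N\log2}\le\mE\max H+2N\sqrt{\eta D}.
\]
Finally, $\mE R_H=2\,\mE\max H$, because $H$ and $-H$ have the same law.
\end{proof}

The quantity $\Lambda$ ignores the weight above the truncation level $L$, which may be almost all the weight of the graph. However, for a typical class, the ignored edges lead to a small set of vertices. By concavity of the square root, they then contribute little to \eqref{eq:upper}.

\begin{proposition}\label{prop:selection}
Let $0<\gamma\le1/4$, and let $U$ be a set of at least $(1-\gamma)N$ vertices, all with $d_x\le D$. For every integer $m$ with $1\le m\le\gamma N/k$, there is $S\subset U$ with $|S|=m$ and
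\[
\sum_{y\in V}\sqrt{a(S,y)}\le\sqrt{\frac mN}\left(\frac{\Lambda}{\sqrt{1-2\gamma}}+2N\sqrt{\eta D}\right).
\]
\end{proposition}

\begin{proof}
Let $U'$ be the union of those sets $U\cap V_i$ that have at least $m$ elements. Then $|U'|\ge|U|-km\ge(1-2\gamma)N\ge N/2$. Choose a random index $I$ with
\[
\mP(I=i)=\frac{|U'\cap V_i|}{|U'|}\le\frac{2n_i}N,
\]
and let $S$ be a uniformly chosen $m$-element subset of $U'\cap V_I$. Each vertex of $U'$ belongs to $S$ with probability $p:=m/|U'|$. In this proof, expectations refer to the choice of $I$ and $S$.

Call $(i,j)$ \emph{heavy} if $\rho_{ij}>L$, and \emph{light} otherwise. The sum of $n_in_j$ over the heavy pairs is at most $a(V,V)/L\le2\eta N^2$. Hence the union $T$ of the classes $V_j$ with $(I,j)$ heavy satisfies $\mE|T|\le4\eta N$. As $a(S,V)\le mD$, the Cauchy--Schwarz and Jensen inequalities give
\begin{equation}\label{eq:heavy}
\mE\sum_{y\in T}\sqrt{a(S,y)}\le\mE\sqrt{|T|\,mD}\le2\sqrt{\eta NmD}.
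\end{equation}

For the other vertices, put $Z_j=a(S,V_j)$ if $(I,j)$ is light, and $Z_j=0$ otherwise. A vertex of $V_i$ can belong to $S$ only when $I=i$. Therefore
\[
\mE Z_j\le p\sum_{i:\,(i,j)\text{ light}}a(V_i,V_j)\le p\sum_iw_{ij}n_in_j=p\,n_jq_j.
\]
The same two inequalities now give
\begin{equation}\label{eq:light}
\mE\sum_{y\notin T}\sqrt{a(S,y)}\le\sum_j\mE\sqrt{n_jZ_j}\le\sqrt p\,\Lambda.
\end{equation}
Since $p\le m/((1-2\gamma)N)$, the sum of \eqref{eq:heavy} and \eqref{eq:light} shows that the required bound holds on average, and so for some $S$.
\end{proof}

\subsection{The optimal constant}

We now combine the two propositions. The remaining difficulty is that a few vertices may carry most of the volume, and we deal with it by reducing the variances among them.

\begin{theorem}\label{thm:upper}
For every $\zeta>0$, there are $s_0,c>0$, depending only on $\zeta$, with the following property. For every Gaussian model on $N$ vertices and every integer $m$ with $1\le m\le s_0N$, there is a nonrandom set $S$ of $m$ vertices such that
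\[
\mP\left(\Delta_H(S)\le(K+\zeta)\sqrt{\frac mN}\,R_H\right)\ge1-2e^{-cN}.
\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(0,1/4]$ so small that
\begin{equation}\label{eq:gamma}
\frac{K_\gamma+22\gamma}{1-\gamma}\le K+\zeta,\qquad\text{where}\quad K_\gamma:=\frac{(1+18\gamma)K}{(1-\gamma)\sqrt{1-2\gamma}}.
\end{equation}
By \ref{F3}, there is $n_0\ge1$ such that $M_n\ge(1-\gamma)P_*n^{3/2}$ for all $n\ge n_0$. We set
\[
\eta:=\gamma^4,\qquad s_0:=\frac{\eta}{n_0\,2^{4/\eta^3}},\qquad s:=\frac mN\le s_0.
\]

\emph{Step 1: reducing the large degrees.} Let $D$ be the $\lceil\gamma N\rceil$-th largest of the numbers $d_x$, and let $U=\{x:d_x\le D\}$. Then $|U|\ge(1-\gamma)N\ge m$, and at least $\gamma N$ vertices have $d_x\ge D$. If $D=0$, every subset of $U$ has zero energy variation and there is nothing to prove. Assume that $D>0$.

Put $\lambda_x=1$ for $x\in U$, and $\lambda_x=D/d_x$ otherwise. Let $H'$ be the Gaussian model with variances
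\[
a'_{xy}=\max\{\lambda_x,\lambda_y\}\,a_{xy},\qquad b'_x=\lambda_xb_x.
\]
We may realize $H$ as $H'+H''$, where $H''$ is an independent Gaussian model carrying the remaining variances. No spin of $U$ appears in $H''$, so $\Delta_H(S)=\Delta_{H'}(S)$ for $S\subset U$. The degrees of $H'$ satisfy
\[
d'_x=d_x\le D\ \text{ on }U,\qquad d'_x\ge\min\{d_x,D\}\ \text{ on }V,\qquad\sum_xd'_x\le2\sum_x\lambda_xd_x\le2ND.
\]
Let $r:=\mE R_{H'}$. By \eqref{eq:crude},
\begin{equation}\label{eq:scale}
r\ge\tfrac13\gamma N\sqrt D,\qquad\text{and hence}\qquad N\sqrt{\eta D}\le3\gamma r.
\end{equation}

\emph{Step 2: the total margin.} Apply Section \ref{sec:partition} to $H'$. Our choice of $s_0$ gives $kn_0m\le\eta N$. In particular, the classes with fewer than $n_0$ vertices contribute at most $kn_0\sqrt{D/\eta}\le N\sqrt{\eta D}$ to $\Lambda$. By Proposition \ref{prop:margin}, the bound $P_*<1$ and \eqref{eq:scale},
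\[
r\ge2(1-\gamma)P_*\Lambda-6N\sqrt{\eta D}\ge2(1-\gamma)P_*\Lambda-18\gamma r.
\]
This can be rewritten as
\begin{equation}\label{eq:Lambda}
2\sqrt{\frac2\pi}\,\frac{\Lambda}{\sqrt{1-2\gamma}}\le K_\gamma r.
\end{equation}

\emph{Step 3: the discarded set.} Since $km\le\gamma N$, Proposition \ref{prop:selection} provides a set $S\subset U$ of $m$ vertices. The last term of \eqref{eq:upper} is at most $3m\sqrt D\le3\sqrt s\,N\sqrt{\eta D}$, because $s\le\eta$. Applying \eqref{eq:upper} to $H'$, and then \eqref{eq:Lambda} and \eqref{eq:scale}, we obtain
\begin{equation}\label{eq:mean}
\mE\Delta_H(S)\le\sqrt s\,\big(K_\gamma r+7N\sqrt{\eta D}\big)\le(K_\gamma+21\gamma)\sqrt s\,r.
\end{equation}

\emph{Step 4: concentration.} By \eqref{eq:increment}, $\Delta_H(S)$ is a maximum of linear forms with variances at most $4mD$. Thus \ref{F1}, \eqref{eq:scale} and \eqref{eq:mean} give
\[
\mP\big(\Delta_H(S)>(K_\gamma+22\gamma)\sqrt s\,r\big)\le\exp\Big(-\frac{\gamma^2sr^2}{8mD}\Big)\le e^{-\gamma^4N/72}.
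\]
To bound $R_H$, condition on $H''$. The triangle inequality gives $2R_{H'}\le R_{H''+H'}+R_{H''-H'}$, and the two terms on the right have the same conditional law. Hence $\mE[R_H\mid H'']\ge r$. Conditionally on $H''$, the variable $R_H$ is a maximum of affine functions with variances at most $8ND$. Therefore
\[
\mP\big(R_H<(1-\gamma)r\big)\le\exp\Big(-\frac{\gamma^2r^2}{16ND}\Big)\le e^{-\gamma^4N/144}.
\]
In view of \eqref{eq:gamma}, the theorem holds with $c=\gamma^4/144$.
\end{proof}

The following lower bound shows that $K$ cannot be decreased, even if $S$ is allowed to depend on the couplings and fields.

\begin{theorem}\label{thm:lower}
For every $\zeta>0$, there are $s_0,c>0$ such that the SK model on $N$ vertices satisfies
\[
\mP\left(\Delta_H(S)\ge(K-\zeta)\sqrt{\frac{|S|}N}\,R_H\ \text{ for all $S$ with }|S|\le s_0N\right)\ge1-2e^{-cN}.
\]
\end{theorem}

\begin{proof}
Choose $\gamma\in(0,1/4]$ with $K(1-2\gamma)/(1+\gamma)\ge K-\zeta$. We have $\mE R_H\le2M_N+2N$. By \ref{F3}, we can take $s_0\le\gamma$ so small that
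\[
s_0\log\frac e{s_0}\le\frac{\gamma^2}{2\pi}\qquad\text{and}\qquad\mE R_H\le(2+\gamma)P_*N^{3/2}\quad\text{for all }N\ge1/s_0.
\]
For $N<1/s_0$ the statement concerns only the empty set, so assume that $N\ge1/s_0$. Since $\vol(V)\le N^2$, it follows from \eqref{eq:increment} and \ref{F1} that
\begin{equation}\label{eq:SKmargin}
\mP\big(R_H>2(1+\gamma)P_*N^{3/2}\big)\le e^{-\gamma^2P_*^2N/8}.
\end{equation}

Fix a nonempty $S$ with $|S|\le s_0N$. Taking $u=\pm\one_S$ in Lemma \ref{lem:formula} gives
\[
\Delta_H(S)\ge2\sqrt{|S|}\sum_{y\notin S}|g_y|,\qquad g_y:=\frac1{\sqrt{|S|}}\sum_{x\in S}J_{xy}.
\]
The $g_y$, $y\notin S$, are i.i.d.\ standard Gaussian. The sum of their absolute values is a $\sqrt N$-Lipschitz function of them, with mean at least $(1-\gamma)\sqrt{2/\pi}\,N$. By \ref{F1}, the inequality
\begin{equation}\label{eq:SKvariation}
\Delta_H(S)\ge2(1-2\gamma)\sqrt{2/\pi}\,N\sqrt{|S|}
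\end{equation}
fails with probability at most $e^{-\gamma^2N/\pi}$. The number of sets under consideration is at most $(e/s_0)^{s_0N}\le e^{\gamma^2N/(2\pi)}$. Hence \eqref{eq:SKvariation} holds for all of them with probability at least $1-e^{-\gamma^2N/(2\pi)}$. Combining this with \eqref{eq:SKmargin} proves the theorem.
\end{proof}

In terms of the number of discarded spins, the two theorems give the precise form of \eqref{eq:headline}.

\begin{corollary}\label{cor:number}
Let $0<\kappa_-<\frac\pi2P_*^2<\kappa_+$. There are $\vep_0,c>0$ such that, for all $N$ and all $\vep\in(0,\vep_0]$,
\begin{align*}
\mP\big(m_H(\vep)\ge\lfloor\kappa_-\vep^2N\rfloor\big)&\ge1-2e^{-cN}\quad\text{for every Gaussian model},\\
\mP\big(m_H(\vep)\le\kappa_+\vep^2N\big)&\ge1-2e^{-cN}\quad\text{for the SK model}.
\end{align*}
\end{corollary}

\begin{proof}
Since $K^{-2}=\frac\pi2P_*^2$, we can choose $\zeta\in(0,K)$ with $(K+\zeta)^2\kappa_-<1<(K-\zeta)^2\kappa_+$. Take $s_0$ and $c$ that work in both theorems, and take $\vep_0$ with $\kappa_+\vep_0^2\le s_0/2$. The first bound follows from Theorem \ref{thm:upper} with $m=\lfloor\kappa_-\vep^2N\rfloor$, the case $m=0$ being trivial.

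For the second, we may assume that $N\ge2/s_0$, since the other values of $N$ are covered by decreasing $c$. Then $m=\lfloor\kappa_+\vep^2N\rfloor+1$ is at most $s_0N$, and $R_H>0$ almost surely. On the event in Theorem \ref{thm:lower}, every set of $m$ vertices has energy variation greater than $\vep R_H$. By monotonicity, so does every larger set.
\end{proof}

In particular, fix $\vep,C>0$ and $\alpha\in[0,1)$, and take $m=\lceil CN^\alpha\rceil$ in Theorem \ref{thm:upper}. It follows that the probability in question (3') of \cite{FSTU21} tends to one exponentially fast, uniformly over all graphs. For $\alpha>0$, the error $\vep$ can even be lowered to $(K+\zeta)\sqrt C\,N^{-(1-\alpha)/2}$ for any $\zeta>0$, and Theorem \ref{thm:lower} shows that both the exponent and the constant are optimal.

\section{Compression of other classes of Hamiltonians}\label{sec:other}

\subsection{Discrete tori and regular graphs}

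When the degree is fixed, a positive fraction of the vertices have unusually small couplings. Selecting them changes the exponent of $\vep$. The next theorem answers question \ref{q2p}.

\begin{theorem}\label{thm:regular}
Let $d\ge2$ be an integer, let $\zeta>0$, and put
\[
c_d:=\sqrt{2\pi}\,\frac d{d+1}\,(d!)^{1/d}.
\]
There is $s_0>0$ such that the following holds for every fixed $s\in(0,s_0]$. Along any sequence of $d$-regular graphs with $N\to\infty$, with i.i.d.\ standard Gaussian couplings and no fields,
\[
\mP\left((1-\zeta)\,c_d\,s^{1+1/d}N\le\min_{|S|=\lceil sN\rceil}\Delta_H(S)\le(1+\zeta)\,c_d\,s^{1+1/d}N\right)\longrightarrow1.
\]
\end{theorem}

We first explain what this says about $m_H(\vep)$. By \eqref{eq:crude}, \ref{F1} and the bound $R_H\le2\sum_{\{x,y\}\in E}|J_{xy}|$, we have $\frac14\sqrt d\,N\le R_H\le dN$ with probability tending to one. Hence $m_H(\vep)$ has order $\vep^{d/(d+1)}N$ for small $\vep$, with constants depending only on $d$. The $\nu$-dimensional torus is the case $d=2\nu$.

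On the one-dimensional torus, $c_2=\frac43\sqrt\pi$ and $R_H/N\to2\sqrt{2/\pi}$ by \cite[Lemma 4.2]{FSTU21}. Solving $c_2s^{3/2}=2\sqrt{2/\pi}\,\vep$ gives
\[
\frac{m_H(\vep)}N=(1+o(1))\Big(\frac9{2\pi^2}\Big)^{1/3}\vep^{2/3}
\]
in probability, as $N\to\infty$ and then $\vep\to0$. By comparison, \cite[Theorem 4.1]{FSTU21} uses a threshold $\delta<\vep/\sqrt{2\pi}$, and its set has mean density $\mP(|J_{12}|<\delta)^2\le\vep^2/\pi^2$. Table \ref{tab:values} illustrates the difference.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$\vep$ & Torus, rule of \cite{FSTU21} & SK model, optimal & Torus, optimal\\
\hline
$0.1$ & $1.0\times10^{-3}$ & $9.1\times10^{-3}$ & $0.17$\\
$0.05$ & $2.5\times10^{-4}$ & $2.3\times10^{-3}$ & $0.10$\\
$0.01$ & $1.0\times10^{-5}$ & $9.1\times10^{-5}$ & $0.036$\\
\hline
\end{tabular}
\caption{Fraction of discarded spins for the one-dimensional torus and the SK model. The entries are values of the leading terms as $\vep\to0$.}\label{tab:values}
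\end{table}

The proof of Theorem \ref{thm:regular} rests on a deterministic lemma. Let $\ell_x:=\sum_y|J_{xy}|$, and let $B:=d^2+1$, which bounds the size of a ball of radius two. Given $t>0$, let $Q_t$ be the set of vertices $x$ for which there is $y\ne x$ within distance two such that $\ell_x\le Bt$ and $\ell_y\le Bt$.

\begin{lemma}\label{lem:local}
On a $d$-regular graph without fields, for every $S\subset V$ and $t>0$,
\[
t|S|-\sum_{x\in V}(t-\ell_x)_+-Bt\,|Q_t|\ \le\ \frac12\Delta_H(S)\ \le\ \sum_{x\in S}\ell_x.
\]
\end{lemma}

\begin{proof}
The upper bound is immediate from Lemma \ref{lem:formula}. For the lower bound, repeatedly select a remaining vertex $x$ of $S$ with the largest value of $\ell_x$, and delete it together with all remaining vertices within distance two of it. Let $A$ be the set of selected vertices, and let $k_x\le B$ be the number of vertices deleted when $x$ is selected. Then $\sum_{x\in A}k_x=|S|$. Distinct vertices of $A$ are not adjacent and have no common neighbor, so
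\[
\frac12\Delta_H(S)\ge F(\one_A)=\sum_{x\in A}\ell_x.
\]
It remains to check that each $x\in A$ satisfies
\[
\ell_x\ge tk_x-(t-\ell_x)_+-Bt\,\one_{\{x\in Q_t\}}.
\]
This is clear if $k_x=1$ or $\ell_x>Bt$. Otherwise, some vertex $y\neq x$ was deleted with $x$, and $\ell_y\le\ell_x\le Bt$. Then $x\in Q_t$, and the right-hand side is at most zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
Each $\ell_x$ is distributed as a sum $\ell$ of $d$ independent absolute values of standard Gaussian variables. Thus $\mP(\ell\le z)\sim(2/\pi)^{d/2}z^d/d!$ as $z\to0$. Define $t=t(s)$ by $\mP(\ell\le t)=s$. As $s\to0$,
\[
t\sim\sqrt{\frac\pi2}\,(d!\,s)^{1/d},\qquad\mE(t-\ell)_+=\int_0^t\mP(\ell\le z)\,dz\sim\frac{st}{d+1},
\]
and consequently
\[
\mu:=\mE\big[\ell\,\one_{\{\ell\le t\}}\big]=st-\mE(t-\ell)_+\sim\frac{c_d}2\,s^{1+1/d}.
\]
Two distinct vertices are incident to at least $2d-1$ edges in total, and $\mP(|J_{xy}|\le z)\le z$ for every edge. Hence
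\[
Bt\,\mP(x\in Q_t)\le\beta:=d^2(Bt)^{2d}.
\]
Since $\mu$ has order $t^{d+1}$ and $d\ge2$, we have $\beta=o(\mu)$ as $s\to0$.

Now fix $s$ and let $N\to\infty$. Consider the sums over $x\in V$ of
\[
\one_{\{\ell_x\le t\}},\quad\one_{\{\ell_x\le2t\}},\quad\ell_x\one_{\{\ell_x\le t\}},\quad(t-\ell_x)_+,\quad\one_{\{x\in Q_t\}}.
\]
Each summand is bounded and depends only on couplings within distance three of $x$. Each sum therefore has variance $O(N)$, and it differs from its mean by at most $N^{2/3}$ with probability tending to one.

On this event, adding or removing $o(N)$ vertices with $\ell_x\le2t$ turns $\{x:\ell_x\le t\}$ into a set of exactly $\lceil sN\rceil$ vertices. We apply the upper bound of Lemma \ref{lem:local} to this set, and the lower bound to all sets of that size. This gives
\[
2(\mu-\beta)N-o(N)\le\min_{|S|=\lceil sN\rceil}\Delta_H(S)\le2\mu N+o(N).
\]
The theorem follows when $s_0$ is small enough.
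\end{proof}

\subsection{Generalizations and their limits}

We turn to question \ref{q3p}. For pair interactions, the order $\sqrt{m/N}$ requires no randomness. As mentioned in Section \ref{sec:intro}, this can be deduced from \cite{RV07}. We give a short proof with an explicit constant, adapting Orlicz's classical argument on unconditionally convergent series in $L^1$ \cite{O33}.

\begin{proposition}\label{prop:deterministic}
For arbitrary real couplings and fields, and for pairwise disjoint sets $S_1,\dots,S_k\subset V$,
\[
\sum_{i=1}^k\Delta_H(S_i)^2\le16R_H^2.
\]
In particular, $\min_{|S|=m}\Delta_H(S)\le4R_H/\sqrt{\lfloor N/m\rfloor}$ for $1\le m\le N$.
\end{proposition}

\begin{proof}
Choose $u^i$ with support $A_i\subset S_i$ and $\Delta_H(S_i)=2F(u^i)$. Add an extra index $*$ to $V$, and define
\[
z_i(*)=\sum_xh_xu^i_x,\qquad z_i(y)=(Ju^i)_y\,\one_{\{y\notin A_i\}}\quad(y\in V).
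\]
Then $\Delta_H(S_i)\le2\|z_i\|_1$. Let $\xi_1,\dots,\xi_k$ be independent, each the average of two independent uniform signs, and put $u=\sum_i\xi_iu^i$. By Lemma \ref{lem:formula} applied to $\pm u$,
\[
\frac{R_H}2\ge\Big|\sum_i\xi_iz_i(*)\Big|+\sum_{y\in V}\one_{\{u_y=0\}}\Big|\sum_i\xi_iz_i(y)\Big|.
\]
If $y\in A_j$, then $\{u_y=0\}=\{\xi_j=0\}$. This event has probability $1/2$, and it is independent of $\sum_i\xi_iz_i(y)$ because $z_j(y)=0$. For all other $y$, we always have $u_y=0$. Taking expectations, and using \ref{F4} and then the triangle inequality in $\mathbb R^k$, we obtain
\[
R_H\ge\sum_{y\in V\cup\{*\}}\mE\Big|\sum_i\xi_iz_i(y)\Big|\ge\frac12\sum_{y\in V\cup\{*\}}\Big(\sum_iz_i(y)^2\Big)^{1/2}\ge\frac12\Big(\sum_i\|z_i\|_1^2\Big)^{1/2}.
\]
This proves the first claim. For the second, apply it to $\lfloor N/m\rfloor$ disjoint sets of size $m$.
\end{proof}

We finish with two examples. In both, $V=\{0,1\}^n$, $N=2^n$ and $W_{xy}=(-1)^{x\cdot y}$, so that $W$ is symmetric and $W^2=NI$. The first shows that the constant $K$ does not extend to all pair Hamiltonians.

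\begin{example}
Let $h=0$ and $J_{xy}=W_{xy}$ for $x\ne y$. Up to an additive constant, $H(\sigma)=-\frac12\sigma\cdot W\sigma$, and hence $R_H\le N^{3/2}$. Let $|S|=m$, and let $u$ have independent uniform signs on $S$ and vanish elsewhere. By Lemma \ref{lem:formula} and \ref{F4},
\[
\Delta_H(S)\ge2\,\mE F(u)\ge\sqrt2\,(N-m)\sqrt m\ge\sqrt2\Big(1-\frac mN\Big)\sqrt{\frac mN}\,R_H.
\]
Thus, for arbitrary couplings, the analogue of $K$ lies between $\sqrt2$ and $4$. We do not determine its value.
\end{example}

The second example shows that no such bound holds for three-spin interactions. The polynomial is the three-fold Forrelation form of Aaronson and Ambainis \cite{AA18}, evaluated at three equal arguments.

\begin{example}
Put $\hat\sigma=W\sigma/N$ and
\[
H(\sigma)=\sum_{x\in V}\sigma_x\,\hat\sigma_x^{\,2}.
\]
This Hamiltonian consists of three-spin interactions and external fields. Since $\sum_x\hat\sigma_x^{\,2}=1$, we have $|H|\le1$ and $R_H\le2$.

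Fix any vertex $x$, and let $\sigma_y=W_{xx}W_{xy}$. Then $\sigma_x=1$ and $\hat\sigma_x^{\,2}=1$, so $H(\sigma)=1$. Let $\tau$ be obtained from $\sigma$ by flipping the spin at $x$. Then $\tau_x=-1$ and $\hat\tau_x^{\,2}=(1-2/N)^2$, so $H(\tau)\le1-2(1-2/N)^2$. Therefore
\[
\Delta_H(\{x\})\ge\Big(1-\frac2N\Big)^2R_H\qquad\text{for every }x\in V,
\]
and $m_H(\vep)=0$ whenever $\vep<(1-2/N)^2$.
\end{example}

\end{document}
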